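# Trading Samples for Bits: The Blackboard Communication Complexity of Learning Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the tradeoff between sample size and total communication for learning a distribution on $n$ elements to $\ell_1$-error $\varepsilon$, when $m$ players hold $s$ samples each and share a blackboard. Our bounds match up to absolute constants for all $n$ and $s$, all $\varepsilon$ below an absolute constant, and all $m$ with $ms$ at least a sufficiently large constant multiple of $n/\varepsilon^2$. We obtain the following:

1. Extra samples can reduce communication even for *unstructured* distributions. For $s=\Theta(n)$, sample-optimal protocols need $\Theta(n/\varepsilon^2)$ bits. With more players the complexity falls to $\Theta\big(\frac n\varepsilon\log\frac1\varepsilon+\frac{n}{\varepsilon^2}\frac{(\log\log n)^2}{\log n}\big)$. The optimal protocol transmits maxima of local statistics instead of sums.

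2. For *$k$-histograms*, with an unrestricted number of players, we obtain matching bounds when $k\ge5$, $\varepsilon\le(\ln n)^{-4}$ and $s\le k/\sqrt\varepsilon$. In this range, unknown breakpoints cost only a constant factor for $s=O(k\log k)$, and a logarithmically growing factor for larger $s$.

## 1 Introduction

### 1.1 Background and Motivation

How many bits must a group of servers exchange to learn the distribution of their data? Can they exchange fewer if they collect more data? Diakonikolas, Grigorescu, Li, Natarajan, Onak and Schmidt [9] made the tradeoff between these two resources the main goal of their study of distributed density estimation. We determine it for the class of all discrete distributions.

**Distributed Density Estimation.** A single machine needs $\Theta(n/\varepsilon^2)$ samples to learn a distribution on $[n]$. The main lower bound of [9] says that, with one sample per player, nothing substantially beats sending these samples in full. At the other extreme, a player who holds enough data can learn alone and send $\Theta(n\log\frac1\varepsilon)$ bits. The range in between was left open. For $s=\Theta(n)$, the bounds of [9] are $\Omega(n\log\frac1\varepsilon)$ and $O(n/\varepsilon^2)$.

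**This Work: Paying for Rare Events.** It is natural to guess that $n/\varepsilon^2$ is correct. A player with $n$ samples sees a typical element a constant number of times, so her count has constant relative noise. Averaging then requires $1/\varepsilon^2$ counts per element.

The guess is wrong, because some counts are worth more than others. A relative change of $\varepsilon$ in the probability of an element changes the chance of seeing it $\tau$ times by a relative amount of about $\tau\varepsilon$. A report of such an event is therefore worth $\tau^2$ ordinary samples, yet it can be encoded in $O(\tau\log\tau)$ bits. We show how far this gain can be pushed, and that no protocol gains more.

Table 1: Blackboard communication complexity of learning unstructured distributions, up to constant factors.

| Regime | With $\Theta(n/\varepsilon^2)$ samples in total | With any number of players |
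|:-:|:-:|:-:|
| $s\le n^{0.99}$ | $\frac n{\varepsilon^2}\log n$ | $\frac n{\varepsilon^2}\log n$ |
| $s=\Theta(n)$ | $\frac n{\varepsilon^2}$ | $\frac n\varepsilon\log\frac1\varepsilon+\frac n{\varepsilon^2}\frac{(\log\log n)^2}{\log n}$ |
| $s\ge n\log n$ | $\frac{n^2}{s\varepsilon^2}+n\log\frac1\varepsilon$ | $\frac{n^2}{s\varepsilon^2}+n\log\frac1\varepsilon$ |

### 1.2 Our Contributions

Let $\mathcal{CC}_{s,m}(\mathcal P,\varepsilon)$ be the number of bits needed to learn the family $\mathcal P$ with $m$ players holding $s$ samples each. We omit $m$ when it is unrestricted. The families of all distributions, $k$-histograms and nonincreasing distributions on $[n]$ are $\mathcal D_n$, $\mathcal H_{n,k}$ and $\mathcal M_n$. Throughout, $n\ge2$ and $\varepsilon\le\varepsilon_0$. Here $\varepsilon_0$ is a small absolute constant, and $R_0$ below is a large one.

**Unstructured Discrete Distributions.** Let $\lambda=s/n$, and let $R=ms\varepsilon^2/n$ be the *oversampling factor*. Define
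$$\psi(x)=x\ln\Big(1+\frac x\lambda\Big),\qquad b=\ln\min\{R,n\},\qquad \Delta=\max\{1,\psi^{-1}(b)\}.\tag{1}$$
Roughly, $\Delta$ is the excess over its mean that a $\mathrm{Poi}(\lambda)$ variable reaches with probability $e^{-b}$.

**Theorem 1.** *Suppose $R\ge R_0$, and let $\tau=\min\{\Delta,1/\varepsilon\}$. Then*
$$\mathcal{CC}_{s,m}(\mathcal D_n,\varepsilon)=\Theta\left(n\log\frac1\varepsilon+\frac n{\varepsilon^2}\cdot\frac{\log(1+\tau n/s)}{\tau}\right).$$

For $R=\Theta(1)$ the second term is $\Theta(\frac n{\varepsilon^2}\log(1+\frac ns))$. To describe the other end of the tradeoff, let
$$\Phi(n)=\frac{n^2}{\varepsilon^2}\cdot\frac{\ln^2(e+n\ln n/s)}{s+n\ln n}.$$

**Corollary 2.** *For every $s\ge1$,*
$$\mathcal{CC}_s(\mathcal D_n,\varepsilon)=\Theta\Big(n\log\frac1\varepsilon+\frac n\varepsilon\log\Big(1+\frac n{s\varepsilon}\Big)+\Phi(n)\Big).$$

As a function of $n$, the saving from oversampling is at most logarithmic. As a function of $\varepsilon$ it can be nearly quadratic: for $s=n$ and $\varepsilon\ge\ln\ln n/\ln n$, the complexity is $\Theta(\frac n\varepsilon\log\frac1\varepsilon)$.

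**Structured Discrete Distributions.** Our second main result gives the cost of not knowing the intervals of a histogram.

**Theorem 3.** *Suppose $5\le k\le n$, $\varepsilon\le(\ln n)^{-4}$ and $s\le k/\sqrt\varepsilon$. Then*
$$\mathcal{CC}_s(\mathcal H_{n,k},\varepsilon)=\Theta\big(\Phi(k)\,\Lambda\big),\qquad \Lambda=\ln\Big(2+\frac{\min\{n,\ s/\ln(2s)\}}k\Big).$$
*The protocol also succeeds on distributions within $\ell_1$-distance $c\varepsilon$ of $\mathcal H_{n,k}$, for an absolute constant $c>0$.*

In this range, the complexity with known intervals is $\Theta(\Phi(k))$. The factor $\Lambda$ has no centralized counterpart, since the sample complexity is $\Theta(k/\varepsilon^2)$ either way. For $s=1$ the theorem gives $\Theta(\frac k{\varepsilon^2}\log k)$, whereas the upper bound of [9] grows as $\varepsilon^{-3}$.

**Corollary 4.** *Let $n\ge\varepsilon^{-3}$ and $k=\lceil\varepsilon^{-1}\ln n\rceil$. If $s\le k/\varepsilon$ and $ms\ge R_0k/\varepsilon^2$, then $\mathcal{CC}_{s,m}(\mathcal M_n,\varepsilon)=\Theta(\mathcal{CC}_{s,m}(\mathcal D_k,\varepsilon))$.*

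### 1.3 Comparison to Related Work

Most work after [9] gives each player a fixed budget of $\ell$ bits. The case $s=1$ is well understood in that model [2, 3, 10].

For $s>1$, the closest work is by Acharya, Canonne, Liu, Sun and Tyagi [1], extended by Yuan, Guo and Huang [17]. In our notation, their protocols use $O(\frac n{\varepsilon^2}\log(1+\frac ns))$ bits in total, given enough players. Their lower bounds are $\Omega(\frac{n}{\varepsilon^2\log n})$ for $n2^{-\ell}\le s<n\log n$, and $\Omega(\frac{n^2}{s\varepsilon^2})$ for larger $s$. These are stated for sequential protocols with fixed-length messages and more than $(n/\ell)^2$ players. Corollary 2 shows that at $s=\Theta(n)$ neither side of this gap is the truth. Our lower bounds also allow repeated speaking and variable-length messages. Balls-into-bins estimates appear in the lower bounds of [18], which are tight up to polylogarithmic factors.

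We use several existing ideas.

- Estimating a size from a minimum of random labels goes back to Cohen [7]. Extreme order statistics also improve rates in the non-regular CEO problem [15], where the gain comes from the boundary of the support.
- The coordinatewise OR protocol is from [6, 13].
- Our histogram search eliminates candidates as in distilled sensing [11].
- The lower bounds use Jayram's inequality [12] in the manner of Braverman et al. [5]. They also use the connection between tails of the score and information per bit [3], and Shamir's hide-and-seek construction [14].

## 2 Preliminaries

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,A$ denote small and large absolute constants. Hellinger distance $h$ is normalized so that $\mathrm{TV}^2\le2h^2$. A $k$-histogram is a distribution that is constant on each of at most $k$ intervals partitioning $[n]$.

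**Communication Complexity of Density Estimation.** All samples are independent draws from $P=(p_1,\dots,p_n)$. At each step, the blackboard and the public coins determine either a player, who writes one bit, or that the protocol ends. The referee must then output a distribution within $\ell_1$-distance $\varepsilon$ of $P$ with probability $9/10$. The cost is the expected number of bits, maximized over $P\in\mathcal P$. This is the blackboard model of [9]. The upper bounds in our theorems also hold for the worst-case number of bits.

**The Cost Function.** Put
$$g(x)=\psi(x)/x^2=\ln(1+x/\lambda)/x.$$
This function is decreasing and at most $1/\lambda$, and $g(x)\asymp1/\lambda$ for $x\lesssim\lambda$. Also, $\psi(ux)\ge u\psi(x)$ for $u\ge1$. Changing $x$, $\lambda$ or $b$ by a constant factor changes $g(x)$ and $\Delta$ by at most a constant factor.

When $R\ge n$, we have
$$g(\Delta)\asymp\frac1\lambda W\Big(\frac{n\ln n}s\Big),\qquad W(x)=\frac{\ln^2(e+x)}{1+x}.\tag{2}$$
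Indeed, $\psi(1)\le2\ln n$, so $\Delta\asymp\psi^{-1}(\ln n)=\lambda y$, where $y\ln(1+y)=x:=n\ln n/s$. Now $g(\lambda y)=x/(\lambda y^2)$, with $y\asymp\sqrt x$ for $x\le1$ and $y\asymp x/\ln(e+x)$ for $x\ge1$.

Since $g(\tau)=\max\{g(\Delta),g(1/\varepsilon)\}$, Theorem 1 and (2) imply Corollary 2.

**Poisson Variables.** We use two standard facts. First, $\Pr[\mathrm{Poi}(T)\ge T]\ge1/2$ for integer $T$. Second, for $X\sim\mathrm{Poi}(\mu)$,
$$\Pr[|X-\mu|\ge x]\le2\exp\big(-\tfrac x2\ln(1+x/\mu)\big).\tag{3}$$

## 3 Our Techniques

### 3.1 Overview of Algorithmic Ideas

Give each sample a random arrival time. For each element, a batch of $B$ players finds the earliest time at which any of them has seen it $T$ times. On a logarithmic scale, this reveals the element's arrival rate up to additive noise whose law is *independent of $P$*.

If $T$ exceeds the typical count by $\kappa$, the noise has size $O(1/\kappa)$, while $\log B=O(\psi(\kappa))$. Given a good guess, finding the earliest time costs $O(\log B)$ bits per element. We obtain the guesses by doubling $\kappa$. Averaging $1/(\kappa\varepsilon)^2$ batches then costs $O(g(\kappa)/\varepsilon^2)$ bits per element.

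For histograms, we use this primitive to search each scale of a quantile tree for jumps in density.

### 3.2 Proof Ideas for the Lower Bounds

Three things limit the value of rare counts. A count with excess $1/\varepsilon$ is already decisive. A count that is too rare does not occur often enough in the sample. Finally, a player with nothing unusual to report still spends a bit to say so. We capture all three in one inequality on how far a transcript can move the conditional expectations of Lipschitz functions of the counts.

For histograms, we hide a perturbation at a random scale. By Bessel's inequality, the scales must share one information budget.

## 4 Upper Bounds

### 4.1 Estimation from Maxima

**Proposition 5.** *Let $0<\delta\le1$ and $R\in[2,\infty]$. Define $\Delta$ by (1), and let $\tau=\min\{\Delta,1/\delta\}$. For any publicly known $S\subseteq[n]$, there is a protocol producing estimates with*
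$$\mathbb E(\hat p_i-p_i)^2\le\delta^2(p_i+1/n)^2\qquad(i\in S).$$
*Its expected cost is $O\big(w\,(\ln(2/\delta)+g(\tau)/\delta^2)\big)$, where*
$$w=|S|+nP(S)+n^{3/4}+ns^{-1/4}.$$
*If $s\le\lceil n/\delta^2\rceil$, it uses $O(R^{1/4}/(\lambda\delta^2))$ players in expectation.*

We need two lemmas. Set $\lambda_0=\lambda/2$.

**Lemma 6.** *Let $T$ be an integer with $\kappa:=T-\lambda_0\ge\max\{\frac12,\sqrt{\lambda_0}\}$. Let $q=\Pr[\mathrm{Poi}(\lambda_0)\ge T]$ and $B=\lceil1/q\rceil$. For independent $\mathrm{Gamma}(T,1)$ variables $\Gamma_1,\dots,\Gamma_B$, put $\xi=\ln(\lambda_0/\min_j\Gamma_j)$. Then*
$$B\le5e^{4\psi(\kappa)},\qquad\Pr[\xi\ge0]\ge\tfrac12,\qquad\Pr[|\xi|\ge x]\le2e^{-\kappa x/4}.$$

*Proof.* Data processing for the event $\{X\ge T\}$ gives
$$\tfrac12\ln(1/q)-\ln2\le\mathrm{KL}(\mathrm{Poi}(T)\,\|\,\mathrm{Poi}(\lambda_0))\le\kappa\ln(1+\kappa/\lambda_0)\le2\psi(\kappa).$$
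This proves the first claim. Since $\Pr[\Gamma_j\le\lambda_0]=q$, we have $\Pr[\xi\ge0]=1-(1-q)^B\ge1-1/e$.

The density $f(v)=e^{Tv-e^v}/(T-1)!$ of $\ln\Gamma_j$ is log-concave. Let $F$ be its distribution function. Then $1-F$ is log-concave, and so is the density $Bf(1-F)^{B-1}$ of $\ln\min_j\Gamma_j$.

Bounding the Poisson tail by a geometric series gives
$$q\le\tfrac T\kappa\Pr[\mathrm{Poi}(\lambda_0)=T]=f(\ln\lambda_0)/\kappa.$$
Cantelli's inequality gives $q\le1/2$. Hence the density of $\xi$ at zero is at least $\kappa(1-q)^{1/q}\ge\kappa/4$. The logarithms of the distribution and survival functions of $\xi$ are therefore concave, with slopes of magnitude at least $\kappa/4$ at zero. Bounding each by its tangent proves the last claim. ∎

**Lemma 7.** *Suppose player $j\in[B]$ holds integers $N_{ij}$ for $i\in S$, and integer guesses $G_i$ are public. All the maxima $N_i=\max_jN_{ij}$ can be computed with*
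$$O\Big(\ln(2B)\sum_i\ln(2+|N_i-G_i|)+B\ln\Big(2+\sum_i|N_i-G_i|\Big)\Big)\text{ bits.}$$

*Proof.* To compare $t$ of the maxima with public thresholds, the players speak in order. Player $j$ lists the $t_j$ coordinates, not listed earlier, on which she reaches the threshold. She writes $t_j$ in unary and then uses $\lceil\log_2\binom t{t_j}\rceil$ bits. Since $\sum_jt_j\le t$, concavity bounds the total by $O(B+t\ln(2B))$.

Now run, in parallel for all $i$, a doubling search from $G_i$ followed by a binary search. Coordinate $i$ takes part in $O(\ln(2+|N_i-G_i|))$ comparisons. ∎

*Proof of Proposition 5.* If $s>\lceil n/\delta^2\rceil$, players discard their excess samples. The claimed bound for $s=\lceil n/\delta^2\rceil$ is then $O(w\ln(2/\delta))$. So assume $\lambda\le2/\delta^2$.

**Poissonization.** To create a *virtual player*, draw $Q\sim\mathrm{Poi}(s/2)$ publicly and let a fresh player use $Q$ samples. If $Q>s$, other fresh players write the missing samples on the blackboard. Since
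$$\mathbb E(Q-s)_+\le\mathbb E(Q-s/2)^2/(2s)=1/4,$$
this takes $O(\ln n)$ bits and $O(1)$ players in expectation.

She adds $\mathrm{Poi}(\lambda_0)$ artificial copies of each element, and labels every point with a uniform time in $[0,1]$. She now holds independent Poisson processes, one per element, with rates
$$\lambda_0e^{\theta_i},\qquad\theta_i=\ln(1+np_i)\ge0.$$

**One round.** Given $T$, take $\kappa$ and $B$ from Lemma 6 and create $B$ virtual players. Let $Z_{ij}$ be minus the logarithm of the $T$-th arrival time of element $i$ at player $j$. Set $Z_{ij}=0$ if there are fewer than $T$ arrivals. Extending the processes beyond time 1 shows that
$$Z_i:=\max_jZ_{ij}\quad\text{has the law of}\quad(\theta_i+\xi)_+.$$
With fresh public uniform $U_i\in[0,1)$, apply Lemma 7 to $N_{ij}=\lfloor\kappa Z_{ij}+U_i\rfloor$, and set $Y_i=N_i/\kappa$. Then
$$\mathbb EY_i=\varphi(\theta_i):=\mathbb E(\theta_i+\xi)_+,\qquad\Pr[\kappa|Y_i-\theta_i|\ge1+x]\le2e^{-x/4}.\tag{4}$$

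**The schedule.** Define
$$T_0=\lceil\lambda_0+\sqrt{\lambda_0}\rceil,\qquad\kappa_0=T_0-\lambda_0,\qquad T_r=\lceil\lambda_0+2^r\kappa_0\rceil.$$
Lemma 6 applies to each $T_r$. Write $\kappa_r,B_r$ for the resulting parameters. We have $\kappa_0\asymp\sqrt{1+\lambda}$, $\kappa_r\asymp2^r\kappa_0$, $\kappa_{r+1}\le4\kappa_r$ and $\psi(\kappa_r)\gtrsim1$.

Let $r^*$ be the largest $r\ge1$ with $\kappa_r\le\tau/16$, or $0$ if there is none. Put $\kappa=\kappa_{r^*}$, so that $\tau/64\le\kappa\lesssim1/\delta$.

Run one round with each of $T_0,\dots,T_{r^*}$. Then run $J=\lceil A/(\kappa\delta)^2\rceil\lesssim(\kappa\delta)^{-2}$ further rounds with $T_{r^*}$. The first round uses the guesses $G_i=0$. Every later round, with parameter $\kappa_r$, uses $G_i=\lfloor\kappa_rY_i^{\rm prev}\rfloor$, where $Y_i^{\rm prev}$ comes from the preceding round.

**Accuracy.** Let $\bar Y_i$ be the average over the last $J$ rounds, and set
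$$\hat\theta_i=\varphi^{-1}(\max\{\bar Y_i,\varphi(0)\}),\qquad\hat p_i=(e^{\hat\theta_i}-1)/n.$$
On $[0,\infty)$ we have $\varphi'\ge\Pr[\xi\ge0]\ge1/2$. Thus $D_i=\hat\theta_i-\theta_i$ satisfies $|D_i|\le2|\bar Y_i-\mathbb E\bar Y_i|$.

By (4), $\kappa(Y_i-\mathbb EY_i)$ is subexponential with absolute constants. The values $Y_i$ in different rounds are independent, because the guesses affect only the cost. Therefore $\mathbb E\exp(c\kappa\sqrt J|D_i|)=O(1)$. For large $A$, this yields $\mathbb E(e^{D_i}-1)^2\le\delta^2$. Finally, $\hat p_i-p_i=(p_i+1/n)(e^{D_i}-1)$.

**Number of players.** If $T_0=1$, then $q=1-e^{-\lambda_0}$. Otherwise $\lambda_0\ge1/3$ and $\psi(\kappa_0)=O(1)$. In both cases $B_0\lesssim1+1/\lambda$. So if $r^*=0$, we use $(J+1)B_0\lesssim1/(\lambda\delta^2)$ virtual players.

If $r^*\ge1$, then $\Delta\ge\tau\ge16$. For all $r\le r^*$ it follows that $\psi(\kappa_r)\le\psi(\Delta)/16=b/16$, and so $B_r\le5e^{b/4}$. The number of rounds is $O((\kappa_0\delta)^{-2})=O(1/(\lambda\delta^2))$. This gives the claimed bound.

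**Communication.** Every batch size satisfies $B_r\lesssim n/s+n^{1/4}\lesssim n$. Hence
$$B_r\ln n\lesssim\sqrt{nB_r}\,\ln(2B_r)\lesssim w\,\psi(\kappa_r).$$
After the first round, (4) gives $\mathbb E|N_i-G_i|=O(1)$. By Lemma 7 and Jensen's inequality, a round then costs $O(w\psi(\kappa_r))$ in expectation, including Poissonization.

In the first round, $\mathbb EN_i\lesssim1+\kappa_0\theta_i$ and $\sum_{i\in S}e^{\theta_i}\le w$. Its expected cost is therefore $O(w\psi(\kappa_0)\ln(2+\kappa_0))$. This is $O(w\psi(\kappa_0))$ if $\lambda\le1$, and $O(w\ln(2/\delta))$ otherwise.

The values $\psi(\kappa_r)$ grow at least geometrically. So the total is of order
$$w\big(\ln(2/\delta)+J\psi(\kappa)\big)\lesssim w\big(\ln(2/\delta)+g(\kappa)/\delta^2\big),$$
and $g(\kappa)\le g(\tau/64)\lesssim g(\tau)$. ∎

*Proof of the upper bound in Theorem 1.* If $s>s':=\lceil n/\varepsilon^2\rceil$, let each player act as $\lfloor s/s'\rfloor$ players with $s'$ samples. This at most halves $R$, and the claimed bound for $s'$ is $O(n\log\frac1\varepsilon)$. So assume $s\le s'$.

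Apply Proposition 5 with $S=[n]$ and $\delta=\varepsilon/200$, and output a distribution nearest to $\hat p$ in $\ell_1$. The expected error is at most $4\delta=\varepsilon/50$. The expected number of players is $O(R^{-3/4}m)\le m/50$. Abort if the protocol needs more than $m$ players, or more than 50 times the bound on its expected cost. By Markov's inequality, the failure probability is at most $3/50$. ∎

### 4.2 Learning Histograms

We prove the upper bound in Theorem 3. By rescaling $\varepsilon$, it suffices to achieve error $O(\varepsilon)$ when $\|P-H\|_1\le\varepsilon$ for some $H\in\mathcal H_{n,k}$.

Subtract a public uniform number in $[0,1)$ from each sample, so that $P$ and $H$ become densities on $(0,n]$. For an interval $I$, put $e(I)=\int_I|P-H|$ and $\rho(I)=P(I)/|I|$. Let
$$t=\varepsilon/k,\qquad J=\lceil\log_2(1/\varepsilon)\rceil,\qquad K_j=k2^j.$$

**The tree.** The players write $K_J\lceil A\ln K_J\rceil-1$ samples on the blackboard. Cutting at equally spaced order statistics gives nested partitions into $K_j$ half-open *cells*, for $0\le j\le J$. By Chernoff and union bounds, with probability $0.99$ every level-$j$ cell has mass in $[1/(2K_j),2/K_j]$. Fix such a tree.

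Consider the metric $\sigma(u,v)=\min\{1,|\ln(u/v)|\}$. It satisfies
$$(1-v/u)_+\le\sigma(u,v)\le2|1-v/u|.$$
For a level-$j$ cell $I$ with children $I',I''$, define its *jump* by
$$d(I)=\sigma(\rho(I'),\rho(I''))/K_j.$$
Set $d=0$ at level $J$. Let $d^*(I)$ be the largest jump of a cell contained in $I$.

Call $I$ *marked* if its interior contains a breakpoint of $H$, or if $e(I)>t/16$. Ancestors of marked cells are marked, and each level has at most $17k$ marked cells. If $H$ equals a constant $v$ on $I$, then
$$\sigma(\rho(I'),v)\le2e(I)/P(I')\le8K_je(I),$$
and likewise for $I''$. Hence every unmarked cell has $d(I)\le t$.

**Lemma 8.** *If the interior of a cell $I$ contains $r$ breakpoints of $H$, then*
$$\int_I|P-\rho(I)|\lesssim e(I)+r\,(d^*(I)+t).$$

*Proof.* If $r=0$, the integral is at most $2e(I)$. Otherwise, it equals $2\int_I(P-\rho(I))_+$, which is at most $2e(I)+2\int_I(H-\rho(I))_+$.

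Let $Q$ be one of the $r+1$ pieces of $H$ in $I$, with value $v$. Its contribution to the last integral is at most
$$H(Q)\,\sigma(v,\rho(I))\le e(Q)+P(Q)\,\sigma(v,\rho(I)).$$
If $Q$ contains no cell, then $P(Q)\le4/K_J\le4t$.

Otherwise, take a cell $I_0\subseteq Q$ of the smallest level $l$. Then $Q$ meets at most two cells of level $l-1$, so $P(Q)\le8/K_l$. The value of $\rho$ on a cell lies between its values on the two children. The triangle inequality along the path from $I_0$ to $I$ therefore gives
$$\sigma(v,\rho(I))\le\frac{2e(Q)}{P(I_0)}+\sum_{j<l}K_jd^*(I)\le K_l\big(4e(Q)+d^*(I)\big).$$
Summing over the pieces proves the lemma. ∎

**The protocol.** Every estimate below uses Proposition 5, with fresh players and $R=\infty$, on the partition at the relevant level. Clipping estimated masses to their known range makes the error in $d(I)$ at most a constant times the errors in $P(I')$ and $P(I'')$.

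1. At each level $j<J$, start with the cells whose interior contains an integer. All other cells have jump zero. For $r=1,\dots,j+1$, estimate the jump of each surviving cell with root-mean-square error $t/(2r)$. Discard the cell if the estimate is below $2t$. Call the final survivors *selected*.
2. Starting from level 0, split every cell that is or contains a selected cell. Call the resulting intervals *leaves*.
3. Estimate the mass of each level-$j$ leaf with root-mean-square error $t/(j+1)^2$, and spread it uniformly over the leaf. Integrate over unit intervals and output a nearest distribution on $[n]$.

**Accuracy.** By Chebyshev's inequality, an unmarked cell survives each stage with probability at most $1/4$. The expected number of split cells at any level is thus at most $17k+\sum_lK_l4^{-l-1}=O(k)$. Step 3 therefore contributes $O(\varepsilon)$ expected error.

A cell with $d(I)\ge4t$ is discarded with probability at most $\sum_rt^2/(r\,d(I))^2\le2t^2/d(I)^2$. Fix a breakpoint $x$, let $I_x$ be the leaf containing it, and let $u\ge4t$. Consider the smallest cell containing $x$ with $d^*>u$, if there is one. Inside it, fix a cell with jump greater than $u$. This choice does not depend on the search.

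If $d^*(I_x)>u$, then $I_x$ contains this fixed cell, which consequently was not selected. Thus $\Pr[d^*(I_x)>u]\le2t^2/u^2$, and $\mathbb E\,d^*(I_x)=O(t)$. No union bound over levels is needed. Summing Lemma 8 over the leaves gives expected flattening error $O(\varepsilon+kt)=O(\varepsilon)$.

**Communication.** Let $x_j=K_j\ln K_j/s$ and $\Phi_j=\frac{k^2}{s\varepsilon^2}W(x_j)$, so that $\Phi_0=\Phi(k)$. Error $t/\alpha$ at level $j$, for $\alpha\ge1$, corresponds to $\delta\asymp\varepsilon2^j/\alpha$. By Proposition 5 and (2), this costs
$$O\Big(\frac{w\alpha^2}{K_j}\Big(\frac k\varepsilon\ln\frac n\varepsilon+\Phi_j\Big)\Big).$$
In expectation, at most $17k+\min\{n,K_j\}4^{1-r}$ cells enter stage $r$. The total expected cost of steps 1–3 is therefore of order at most
$$\sum_{j\le J}\Big(\frac k\varepsilon\ln\frac n\varepsilon+\Phi_j\Big)\Big(\min\Big\{1,\frac n{K_j}\Big\}+(j+1)^4\big(2^{-j/4}+s^{-1/4}\big)\Big).$$

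The hypotheses give $\Phi_0\gtrsim k\varepsilon^{-3/2}$ and $\ln n\le\varepsilon^{-1/4}$. So the terms involving $\frac k\varepsilon\ln\frac n\varepsilon$ sum to $O(\Phi_0)$. The cost $O(K_J\ln K_J\ln n)$ of building the tree is also $O(\Phi_0)$.

Put $u_j=(1+x_j)/(1+x_0)\ge\max\{1,2^j/(s+1)\}$. The definition of $W$ gives $\Phi_j\lesssim\Phi_0u_j^{-1/2}$. Hence
$$\Phi_j(2^{-j/4}+s^{-1/4})\lesssim\Phi_02^{-j/4},$$
and the remaining terms with the factor $(j+1)^4$ sum to $O(\Phi_0)$.

Finally, there are $O(\Lambda)$ levels with $K_j\le n$ and $x_j\le1$. Beyond them, $u_j^{-1/2}\min\{1,n/K_j\}$ decays geometrically. The total is $O(\Phi(k)\Lambda)$. Markov's inequality and aborting overlong executions complete the proof. ∎

## 5 Lower Bounds

### 5.1 What a Transcript Reveals About Poisson Counts

Fix a successful protocol of cost $\mathsf C$. We first convert it to one in which each player $j$ holds a vector $X_j$ of independent counts $X_{ji}\sim\mathrm{Poi}(\mu_i)$, where $\sum_i\mu_i\ge2s$ and $P=\mu/\sum_i\mu_i$.

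When the original protocol first calls on a player, ask fresh Poisson players in turn whether they hold at least $s$ points. Each says yes with probability at least $1/2$. The first to do so takes over the role, using $s$ of her points chosen at random. This simulation is exact. Its expected length is at most $3\mathsf C$, and its expected number of speakers is
$$M\le2\min\{m,\mathsf C\}.$$
Stop it after $300\mathsf C$ bits. It then fails with probability at most $0.11$, and it has finitely many potential speakers for each value of the public coins.

Let $\Pi$ be the transcript together with the public coins, and let $\Pi_\mu$ be its law. For a function $f$ of one count vector, define, under $\mu$,
$$V(f)=\sum_j\operatorname{Var}\big(\mathbb E[f(X_j)\mid\Pi]\big).$$
Note that $\sqrt V$ is a seminorm that vanishes on constants.

**Lemma 9.**

1. *If $\mathcal L$ is the likelihood ratio of one count vector under $\mu'$ relative to $\mu$, then $h^2(\Pi_\mu,\Pi_{\mu'})\lesssim V(\mathcal L)$.*
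2. *$V(f)\le M\operatorname{Var}f$.*
3. *If $f_1,f_2,\dots$ depend on disjoint sets of counts and $|f_l|\le u$, then $\sum_lV(f_l)\lesssim u^2\mathsf C$.*

*Proof.* (1) We use Jayram's inequality [12], in the form of [5, Lemma 2]. For any blackboard protocol with independent inputs, it states that
$$h^2(\Pi_\mu,\Pi_{\mu'})\lesssim\sum_jh^2(\Pi_\mu,\Pi^{(j)}),$$
where in $\Pi^{(j)}$ only player $j$ switches to $\mu'$. The likelihood ratio of $\Pi^{(j)}$ to $\Pi_\mu$ is $\mathbb E[\mathcal L(X_j)\mid\Pi]$. Now use $h^2\le\chi^2$.

(2) The event $E_j$ that player $j$ ever speaks is determined by $\Pi$ and is independent of $X_j$. Off $E_j$, the posterior of $X_j$ equals its prior. By Jensen's inequality, the $j$-th term of $V(f)$ is at most
$$\mathbb E[\mathbf 1_{E_j}(f(X_j)-\mathbb Ef)^2]=\Pr[E_j]\operatorname{Var}f.$$

(3) By independence, the mutual informations between $\Pi$ and disjoint groups of counts sum to at most $I(X;\Pi)\le3\mathsf C$. Apply Pinsker's inequality to each group. ∎

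**Lemma 10.** *Suppose $\mu_i\le4\lambda$ for all $i\in[n]$. Let $f_i$ be a monotone 1-Lipschitz function of the $i$-th count.*

1. *If the range of each $f_i$ has diameter at most $u$, then $\sum_iV(f_i)\lesssim\mathsf C/g(u)$.*
2. *In general, $\sum_iV(f_i)\lesssim\mathsf C/g(\Delta)+Mn\lambda e^{-2b}$.*

*Proof.* (1) We begin with a known Poisson concentration bound (cf. [16]), which has a short proof for monotone functions. Take $f_i$ nondecreasing and $X\sim\mathrm{Poi}(\mu_i)$. Put $F=f_i(X)-\mathbb Ef_i(X)$ and $G=X-\mu_i-F$.

Both $G$ and $te^{tF}$ are nondecreasing in $X$, for every real $t$. Since $\mathbb EG=0$, Chebyshev's association inequality gives $\mathbb E[te^{tF}G]\ge0$. Using $e^{tG}\ge1+tG$, we obtain
$$\mathbb Ee^{tF}\le\mathbb Ee^{t(X-\mu_i)}\le\exp\big(\mu_i(e^{|t|}-1-|t|)\big).$$
Suppose a law $Q$ shifts the mean of $f_i$ by an amount of absolute value $y$. Necessarily $y\le u$. The variational formula for divergence gives
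$$\mathrm{KL}(Q\,\|\,\mathrm{Poi}(\mu_i))\ge(\mu_i+y)\ln\Big(1+\frac y{\mu_i}\Big)-y\ge\frac y2\ln\Big(1+\frac y{\mu_i}\Big)\ge\frac{y^2g(u)}8.$$
Apply this to the posterior of each $X_{ji}$, and use $\sum_{j,i}I(X_{ji};\Pi)\le3\mathsf C$.

(2) Interpolate $f_i$ linearly, and let $\tilde f_i$ be $f_i$ with its argument clipped to $[\mu_i-16\Delta,\mu_i+16\Delta]$. Part 1 gives $\sum_iV(\tilde f_i)\lesssim\mathsf C/g(\Delta)$.

We have $\psi(\Delta)\ge\max\{b,\ln(1+1/\lambda)\}$. By (3), clipping occurs with probability at most
$$2e^{-8\psi(\Delta)}\le2e^{-4b}/(1+1/\lambda).$$
Also $\mathbb E(X-\mu_i)^4=\mu_i+3\mu_i^2\lesssim\lambda^2(1+1/\lambda)$. Cauchy–Schwarz gives $\operatorname{Var}(f_i-\tilde f_i)\lesssim\lambda e^{-2b}$, and Lemma 9(2) finishes the proof. ∎

### 5.2 Unstructured and Monotone Distributions

*Proof of the lower bound in Theorem 1.* The bound $\Omega(n\log\frac1\varepsilon)$ follows, as in [9], from Fano's inequality and a $2\varepsilon$-packing of $\mathcal D_n$ of size $(c/\varepsilon)^{n-1}$. It remains to show $\mathsf C\gtrsim ng(\tau)/\varepsilon^2$.

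**The instances.** Let
$$d=\lfloor n/2\rfloor,\qquad\eta=2400\varepsilon\le\tfrac14,\qquad N=\lceil4\lambda\eta\rceil,\qquad\delta=\eta/N.$$
For $z\in\{0,\dots,2N-1\}^d$, set $\mu_i=4\lambda(1-\delta)^{z_i}$ for $i\le d$, and $\mu_i=4\lambda$ otherwise. All intensities lie in $[4\lambda(1-2\eta),4\lambda]\subseteq[2\lambda,4\lambda]$. Write $P_z$ and $\Pi_z$ for the associated distribution and transcript law. The purpose of this grid is to make the likelihood ratio of a single step bounded.

We have $\mu=4\lambda(n-d)P_z/P_z(\{i>d\})$, and the denominator is at least $1/2$. Hence, for two instances $z$ and $z'$,
$$2\lambda\delta\|z-z'\|_1\le\|\mu-\mu'\|_1\le16\lambda n\|P_z-P_{z'}\|_1.$$
Let $P_{\hat z}$ be an instance nearest to the output. When the protocol succeeds, $\|\hat z-z\|_1\le16n\varepsilon/\delta\le dN/50$. So for uniform $z$ and $i\le d$,
$$\Pr[|\hat z_i-z_i|\ge N/2]\le0.11+0.04.$$

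Pair each value $v<N$ of $z_i$ with $v+N$. The two transcript laws have average total variation distance at least $0.7$, so their average $h^2$ is $\Omega(1)$. By the triangle inequality and Cauchy–Schwarz, the $h^2$ of a pair is at most $N$ times the sum of $h^2$ over the $2N-1$ unit steps on that grid line. Consequently some $z$ satisfies
$$\sum_{i:\,z_i<2N-1}h^2(\Pi_z,\Pi_{z+e_i})\gtrsim n/N^2.\tag{5}$$

**Applying the information bound.** The likelihood ratio for the step $z\to z+e_i$ is $\mathcal L_i(x)=(1-\delta)^xe^{\mu_i\delta}$, a function of the $i$-th count. Since $\mu_i\delta\le1$, the function $f_i=\mathcal L_i/(e\delta)$ is monotone and 1-Lipschitz on the nonnegative integers. Its range has diameter at most $1/\delta\lesssim\lambda+1/\varepsilon$. By (5) and Lemma 9(1),
$$\sum_iV(f_i)\gtrsim\frac n{N^2\delta^2}\asymp\frac n{\varepsilon^2}.$$
Lemma 10(1) now gives $\mathsf C\gtrsim ng(1/\varepsilon)/\varepsilon^2$, because $g(\lambda+1/\varepsilon)\asymp g(1/\varepsilon)$. Lemma 10(2) gives
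$$\frac n{\varepsilon^2}\lesssim\frac{\mathsf C}{g(\Delta)}+Mn\lambda e^{-2b}.$$

- If $b=\ln R$, use $M\le2m$. The last term is at most $2n/(R\varepsilon^2)$, and it can be absorbed into the left side since $R\ge R_0$.
- If $b=\ln n$, use $M\le2\mathsf C$. The last term is at most $2\mathsf C\lambda\le2\mathsf C/g(\Delta)$.

In both cases $\mathsf C\gtrsim ng(\Delta)/\varepsilon^2$. Since $g(\tau)=\max\{g(\Delta),g(1/\varepsilon)\}$, the theorem follows. ∎

*Proof of Corollary 4.* There is a fixed partition of $[n]$ into $O(k)$ intervals on which every monotone distribution has flattening error at most $\varepsilon/2$ [4, 8]. Learning the masses of these intervals gives the upper bound.

For the lower bound, take consecutive intervals of lengths $\ell_1=1$ and $\ell_{i+1}=\lceil\ell_i/(1-2\eta)\rceil$. The first $k'$ of them have total length $O(\varepsilon^{-2}e^{4\eta k'})$, so $k'\asymp k$ of them fit in $[n]$. Take the instances $P_z$ above on $[k']$, and spread $P_z(i)$ uniformly over the $i$-th interval. The result is monotone, and players can apply this map to their samples locally. So the second term of Theorem 1 is a lower bound. For $s\le k/\varepsilon$, that term is $\Omega(k/\varepsilon)$ and dominates $k\log\frac1\varepsilon$. ∎

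### 5.3 Histograms

We prove the lower bound in Theorem 3. The family $\mathcal H_{n,k}$ contains a copy of $\mathcal D_{k-1}$, so Corollary 2 gives $\Omega(\Phi(k))$. We may therefore assume that $\Lambda$ exceeds a large constant. In that case $\Phi(k)\asymp k^2/(s\varepsilon^2)$.

**The instances.** Let $k'=\lfloor(k-2)/3\rfloor$, and let $L$ be the largest integer with
$$K:=k'2^L\le\min\{n,\ s/\ln(2s)\}.$$
Then $L\asymp\Lambda$ and $K\ln K\le s$. Divide $[K]$ into $k'$ blocks of length $2^L$.

For $0\le l<L$, each block has $2^l$ Haar functions $\chi$ of level $l$. Each equals $+1$ and $-1$ on the two halves of a dyadic interval of length $2^{L-l}$, and vanishes elsewhere. Put $\eta=50\varepsilon$ and $\delta_l=\eta2^l$. Then $\delta_l\lesssim\varepsilon s/k\le\sqrt\varepsilon$, so $\delta_l\le1/2$.

Start from the uniform distribution on $[K]$, and make each block *active* independently with probability $1/2$. In an active block, choose a uniform level $l$ and a uniform $\chi$ of that level, and add $\delta_l\chi/K$. The result $P_z$ is a $k$-histogram, and each perturbation has $\ell_1$-norm $\eta/k'$. We use the intensities $\mu=2sP_z$.

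Declare a block active if the output differs from $1/K$ on it by at least $\eta/(2k')$ in $\ell_1$. For a random block, this test errs with probability at most $0.11+2\varepsilon/\eta=0.15$. So activating a random block changes the transcript law by $\Omega(1)$ in average $h^2$. By Lemma 9(1), some $z$ satisfies
$$k'\lesssim\frac1L\sum_{l<L}2^{-l}\sum_{\chi\text{ of level }l}V(\mathcal L_\chi),\qquad\mathcal L_\chi=(1+\delta_l)^{X_+}(1-\delta_l)^{X_-}.\tag{6}$$
Here $\chi$ ranges over the inactive blocks of $z$, and $X_\pm$ are a player's total counts on the two halves of its support. Write
$$\mathcal L_\chi=1+\delta_l\langle\chi,X\rangle+r_\chi.$$

**The linear terms.** Haar functions are orthogonal across all levels, and $2^{-l}\delta_l^2\|\chi\|_2^2=\eta^22^L$. Apply Bessel's inequality to each vector $\mathbb E[X_j\mid\Pi]-\mu$. Writing $\pi_i$ for the function returning the $i$-th count, we get
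$$\sum_l2^{-l}\sum_\chi V(\delta_l\langle\chi,X\rangle)\le\eta^22^L\sum_{i\le K}V(\pi_i).$$
Now use Lemma 10(2) with domain size $K$ and $b=\ln K$. Since $K\ln K\le s$, (2) gives $g(\Delta)\asymp K/s$. Thus $\sum_iV(\pi_i)\lesssim\mathsf Cs/K$, and the linear terms total $O(\mathsf Cs\varepsilon^2/k)$.

**The remainders.** At level $l$, the counts $X_\pm$ have mean $\nu_l=s/(k'2^l)\ge1$. Put $v_l=\delta_l^2\nu_l=\eta^22^ls/k'$. Then $\sum_lv_l\lesssim(\varepsilon s/k)^2\le\varepsilon$. Let $x=A\ln(n/\varepsilon)$, so that $\varepsilon x^4=O(1)$ by hypothesis. Let $E$ be the event that both $|X_\pm-\nu_l|\le x\sqrt{\nu_l}$.

On $E$, Taylor expansion gives
$$\ln\mathcal L_\chi=\delta_l(X_+-X_-)+O(v_lx),\qquad|\ln\mathcal L_\chi|\lesssim x\sqrt{v_l}\lesssim1.$$
Hence $|r_\chi\mathbf 1_E|\lesssim v_lx^2$. Supports within a level are disjoint, so Lemma 9(3) yields
$$\sum_l2^{-l}\sum_\chi V(r_\chi\mathbf 1_E)\lesssim\mathsf Cx^4\sum_l2^{-l}v_l^2=\mathsf C\,\frac{\eta^2s}{k'}\,x^4\sum_lv_l\lesssim\frac{\mathsf Cs\varepsilon^2}k.$$

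Next, $\mathbb E\mathcal L_\chi^4=\exp(\nu_l(12\delta_l^2+2\delta_l^4))=O(1)$, and so $\mathbb Er_\chi^4=O(1)$. By (3) and Cauchy–Schwarz, $\operatorname{Var}(r_\chi\mathbf 1_{E^c})\lesssim e^{-cx}$. There are at most $K$ Haar functions. By Lemma 9(2), these terms total $O(\mathsf CKe^{-cx})$, which is $O(\mathsf C\varepsilon^2/n)$ for large $A$.

Substituting the three bounds into (6) gives $k\lesssim\mathsf Cs\varepsilon^2/(kL)$. Therefore
$$\mathsf C\gtrsim\frac{k^2L}{s\varepsilon^2}\asymp\Phi(k)\Lambda.\qquad∎$$

## 6 Conclusion and Open Problems

For unstructured distributions, the blackboard tradeoff between samples and bits is governed by one parameter: the largest excess count that the players can afford to wait for and can still use. For histograms, in the range of Theorem 3, the same cost is paid at each scale where a perturbation can hide. Several questions remain:

1. Our protocols are interactive. Can simultaneous protocols attain Theorem 1, in particular its $\frac n\varepsilon\log\frac1\varepsilon$ regime?
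2. What is the complexity of histograms outside the range of Theorem 3, with a limited number of players, or under arbitrary misspecification?
3. Do maxima give comparable savings for $\ell_2$-learning, testing or property estimation?
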